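\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathrm e}

\begin{document}

\title[Generic Second-order Optimality Conditions]{Generic Second-order Optimality Conditions and a Sharp Alexandrov Theorem in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine when pointwise second-order optimality conditions in a separable Hilbert space are exact for almost every linear perturbation of a nonsmooth function. The answer depends on a convex set $K$ that bounds either the sublevel sets or, for a paraconcave function, the subgradients of the nonsmooth part. For a solid set $K$, the threshold is $K\subset\ell_{2/3}$; for an ellipsoid, it is nuclearity. Under this condition, Alexandrov's theorem holds almost everywhere in the Fr\'echet sense, a nonsmooth Sard--Smale theorem holds, and the second-order conditions characterize strict local minimizers of order two. Otherwise these conclusions can fail outside a Gauss null set. In particular, there is a Lipschitz convex function on $\ell_2$ that is twice epi-differentiable only on a Gauss null set. For general $K$, we obtain a sufficient entropy condition with the optimal logarithmic exponent.
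\end{abstract}

\maketitle

\section{Introduction}

Second-order variational analysis seeks tests, computed at a single point, that decide whether a nonsmooth function grows quadratically there. Eberhard and Wenczel \cite{EW} studied three such tests in finite dimensions. They are based on the second-order lower Dini-directional derivative and on the graphical derivative and the coderivative of the proximal subdifferential. Wei and Yao \cite{WY} formulated them in Hilbert spaces and studied their equivalence for paraconcave functions. Two difficulties appear in that work. The equivalence theorem assumes twice epi-differentiability and a second-order subdifferential with full domain, about which little is known \cite[Remark 4.3]{WY}. Moreover, a pointwise test no longer implies quadratic growth \cite[Example 5.1]{WY}. We ask whether these difficulties are exceptional, that is, whether they disappear after almost every linear perturbation.

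In finite dimensions, generic second-order conditions were obtained by Spingarn and Rockafellar \cite{SR} for smooth programs and by Drusvyatskiy, Ioffe and Lewis \cite{DIL} for semi-algebraic functions. Smale's theorem \cite{Sm} covers smooth Fredholm problems. Without such structure the natural tool is Alexandrov's theorem, whose infinite-dimensional form was investigated by Borwein and Noll \cite{BN}; see also \cite{BG,MZ}. Kato \cite{Ka} proved that a convex function on a separable Hilbert space is twice epi-differentiable on a dense subset of the graph of its subdifferential. Wang \cite{Wa} recently proved that a continuous convex function even has a dense set of points of second-order G\^ateaux differentiability. For classical derivatives, density cannot in general be improved to full measure \cite{BN,MM}. However, the failure of a classical derivative does not exclude twice epi-differentiability, and it leaves open which classes of problems admit an almost everywhere theory.

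We give an exact threshold. Let $K$ be a closed bounded symmetric convex set. We consider convex functions $\varphi$ with subgradients in a multiple of $K$, the paraconcave functions $\frac12\|\cdot\|^2-\varphi$, and arbitrary lower semicontinuous functions whose sublevel sets are locally absorbed by $K$. Suppose that $K$ is solid in some orthonormal basis.

If $K\subset\ell_{2/3}$, then every such $\varphi$ has a second-order Fr\'echet expansion outside a Haar null set. For almost every linear perturbation, each of the paraconcave functions has finitely many critical points, and at each of them the three tests, local minimality and quadratic growth are equivalent. The directional test is likewise exact for the lower semicontinuous functions.

If $K\not\subset\ell_{2/3}$, we construct two counterexamples, valid outside a Gauss null set of perturbations. In the first, the minimizer passes all three tests but has no quadratic growth. In the second, twice epi-differentiability fails. Thus Kato's theorem has no almost everywhere version in the underlying space.

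For the image of the unit ball under an operator, the threshold is membership in the trace class. For arbitrary $K$, the positive results hold if its metric entropy is $O(\varepsilon^{-1}|\log\varepsilon|^{-p})$ with $p>3/2$, and they can fail when $p=3/2$.

The positive results rest on an inequality for nonexpansive maps (Proposition 3.2), which plays the role of the area formula. Its proof adapts the second-order R\'enyi entropy comparison of Aishwarya et al.\ \cite[Theorem 4.2]{AA}; a Sard inequality for Gaussian measures is given in \cite{UZ}. We combine it with the classical contact set argument of Alexandrov, Bakelman and Pucci. The measures involved are the additive noises of pure differential privacy. We construct them from Laplace products (cf.\ \cite{LR}) and from the recursive mechanism of Hardt and Talwar \cite{HT}, together with the slicing theorem of Klartag and Lehec \cite{KL}.

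Section 2 fixes the notation. Section 3 proves the Alexandrov theorem, and Section 4 treats the optimality conditions for paraconcave functions. Section 5 applies these results to lower semicontinuous functions. Section 6 contains the counterexamples and the characterization (Theorem 6.1). Section 7 concludes.

\section{Preliminaries}

Let $H$ be a separable infinite-dimensional real Hilbert space with closed unit ball $B_H$ and orthonormal basis $(e_j)$, and write $x_j=\ip{x}{e_j}$. Let $P_n$ be the orthogonal projection onto $H_n={\rm span}\{e_1,\dots,e_n\}$, and let $Q_n=I-P_n$.

Throughout, $K\subset H$ is nonempty, closed, bounded, convex and symmetric. It is \emph{solid} if $x\in K$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in K$. We write $K\subset\ell_{2/3}$ if $\sum_j|x_j|^{2/3}<\infty$ for every $x\in K$. We use three classes of functions.
\begin{itemize}
\item $\mathcal C(K)$ consists of the continuous convex $\varphi:H\to\mathbb R$ with $\partial\varphi(H)\subset cK$ for some $c>0$. The conjugate then satisfies ${\rm dom}\,\varphi^*\subset cK$.
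\item $\mathcal P(K)$ consists of the paraconcave functions $\frac12\|\cdot\|^2-\varphi$ with $\varphi\in\mathcal C(K)$.
\item $\mathcal L(K)$ consists of the proper lower semicontinuous $f:H\to\mathbb R\cup\{+\infty\}$ for which each set $\{x:\|x\|\le m,\ f(x)\le m\}$ lies in a multiple of $K$.
\end{itemize}

A set is \emph{Haar null} if it lies in a universally measurable set all of whose translates are null for one Borel probability measure. These sets form a $\sigma$-ideal that does not contain $H$. ``Almost every'' means outside a Haar null set. A set is \emph{Gauss null} if it lies in a Borel set that is null for every nondegenerate Gaussian measure. Gauss null sets are Haar null. A Borel set that is Lebesgue null on every line not orthogonal to a fixed nonzero vector is Gauss null. See \cite[Chapter 6]{BL}.

Put $f_v=f-\ip v\cdot$. The \emph{proximal subdifferential} $\partial_pf(x)$ at $x\in{\rm dom}f$ consists of the $v$ such that $f_v(x')\ge f_v(x)-r\|x'-x\|^2$ for some $r$ and all $x'$ near $x$. Its domain is dense in ${\rm dom}f$ \cite{CL}. We call $x$ a \emph{critical point} of $f$ if $0\in\partial_pf(x)$. It is a \emph{strict local minimizer of order two} if $f(x')\ge f(x)+\frac\beta2\|x'-x\|^2$ for some $\beta>0$ and all $x'$ near $x$. For $v\in\partial_pf(x)$, set
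$$
\Delta_tf(x,v)(h)=\frac{f(x+th)-f(x)-t\ip vh}{t^2/2},\qquad
f''_-(x,v,h)=\liminf_{t\downarrow0,\ h'\to h}\Delta_tf(x,v)(h').
$$
We omit $v$ when it is the G\^ateaux derivative of $f$ at $x$.

Following \cite{WY}, let $T_M$ be the set of pairs $(h,z)$ for which there are $t_n\downarrow0$, $h_n\to h$ and $z_n\rightharpoonup z$ with $v+t_nz_n\in\partial_pf(x+t_nh_n)$. With $T_M^\circ$ denoting its polar cone, define
$$
D^2_Mf(x,v)(h)=\{z:(h,z)\in T_M\},\qquad
\partial^2_Mf(x,v)(h)=\{z:(z,-h)\in T_M^\circ\}.
$$
These objects are the same for $f$ at $(x,v)$ and for $f_v$ at $(x,0)$.

\medskip
\noindent{\bf Definition 2.1} (\cite[Definition 4.2]{WY}). {\it At a critical point $x$, the second-order conditions of the first, second and third kind require, respectively, that there be $\beta>0$ such that for all unit vectors $h$:

{\rm(i)} $f''_-(x,0,h)\ge\beta$;

{\rm(ii)} if $D^2_Mf(x,0)(h)$ is nonempty, it contains some $z$ with $\ip zh\ge\beta$;

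{\rm(iii)} $\ip zh\ge\beta$ for all $z\in\partial^2_Mf(x,0)(h)$.}
\medskip

Functions $g_n$ \emph{Mosco converge} to $g$ if $\liminf g_n(h_n)\ge g(h)$ whenever $h_n\rightharpoonup h$, and every $h$ has a recovery sequence $h_n\to h$ with $g_n(h_n)\to g(h)$. Using norm convergence in the first requirement gives Painlev\'e--Kuratowski epi-convergence. We call $f$ \emph{twice epi-differentiable} at $x$ for $v$ if $\Delta_{t_n}f(x,v)$ Mosco converges to the same proper function for all $t_n\downarrow0$. We say that $f$ has a \emph{second-order expansion} at $x$ with Hessian $S$, a bounded self-adjoint operator, if
$$
f(x+h)=f(x)+\ip{\nabla f(x)}h+\tfrac12\ip{Sh}h+o(\|h\|^2).
$$

We use the following known results. For (ii) see \cite{BL}, and for (iii), due to Mosco and Attouch, see \cite{At}.

\medskip
\noindent{\bf Theorem A.} {\it {\rm(i)} (Alexandrov) A convex function on $\mathbb R^n$ has a second-order expansion Lebesgue almost everywhere.

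{\rm(ii)} A continuous convex function on $H$ is G\^ateaux differentiable outside a Gauss null set.

{\rm(iii)} If proper lower semicontinuous convex functions $g_n$ Mosco converge to a proper $g$, then $g_n^*$ Mosco converges to $g^*$, and every point of ${\rm gph}\,\partial g$ is a norm limit of points of ${\rm gph}\,\partial g_n$.}
\medskip

If $x$ minimizes $f_v$, a direct computation gives
\begin{equation}\label{conj}
\big(\tfrac12\Delta_tf(x,v)\big)^*=\tfrac12\Delta_tf^*(v,x).
\end{equation}
We also record a standard observation.

\begin{pro}
Let $\varphi$ be continuous and convex, $\xi\in\partial\varphi(x)$, and $r(h)=\varphi(x+h)-\varphi(x)-\ip\xi h$. The following estimates are understood uniformly over $\xi'\in\partial\varphi(x+h)$.

{\rm(i)} If $r(h)=O(\|h\|^2)$, then $\xi'-\xi=O(\|h\|)$.

{\rm(ii)} For bounded self-adjoint $S$, one has $r(h)=\frac12\ip{Sh}h+o(\|h\|^2)$ if and only if $\xi'-\xi=Sh+o(\|h\|)$.
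\end{pro}

\begin{proof}
Use $\ip{\xi'-\xi}z\le r(h+z)-r(h)$, with $\|z\|=\|h\|$ in (i) and with $\|z\|=\varepsilon\|h\|$ for arbitrary $\varepsilon>0$ in (ii). The converse in (ii) follows by integration along segments.
\end{proof}

\section{Second-order derivatives of a convex function}

In this section, we construct measures adapted to $K$ and prove Alexandrov's theorem for them.

\medskip
\noindent{\bf Definition 3.1.} {\it Let $L\subset H$ be convex and symmetric. A Borel probability measure $\mu$ is $L$-steady if
$$
\mu(E+t\xi)\le \ee^{|t|}\mu(E)
$$
for all Borel sets $E$, all $\xi\in L$ and all $t\in\mathbb R$. We call $K$ thin if there is a $K$-steady measure with finite second moment.}
\medskip

Steadiness is preserved by translation and by convolution with any probability measure. The next statement is the slicing theorem \cite[(3) and (6)]{KL}, combined with the fact that the entropy of a density supported in $L$ is at most $\log{\rm vol}(L)$.

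\medskip
\noindent{\bf Theorem B.} {\it If a random vector $U$ has a log-concave density supported in a convex body $L\subset\mathbb R^m$, then $(\det{\rm Cov}\,U)^{1/m}\le C\,{\rm vol}(L)^{2/m}$, where $C$ is an absolute constant.}

\begin{pro}
The set $K$ is thin in each of the following cases:

{\rm(i)} $K$ is solid and $K\subset\ell_{2/3}$;

{\rm(ii)} for each $j\ge0$, $K$ can be covered by $2^{2^j}$ balls of radius $\varepsilon_j>0$, and $\sum_j(2^j\varepsilon_j)^{2/3}<\infty$.
\end{pro}

\begin{proof}
It suffices to find, for infinitely many $n$, $P_nK$-steady measures on $H_n$ with uniformly bounded second moments. Indeed, a subsequence then converges weakly on $\mathbb R^{\mathbb N}$ to a measure $\mu$ with $\int\sum_jx_j^2\,d\mu<\infty$. The steadiness inequality passes to the limit for nonnegative bounded continuous functions of finitely many coordinates. Hence it holds for all Borel sets.

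(i) The number $M=\sup_{x\in K}\sum_j|x_j|^{2/3}$ is finite. Otherwise choose nonnegative $x^{(i)}\in K$ for which this sum exceeds $2^i$; then $\sum_{i\ge1}2^{-i}x^{(i)}\in K\setminus\ell_{2/3}$.

Let $b$ maximize $\sum_jx_j^{2/3}$ over the nonnegative elements of $K\cap H_n=P_nK$. Differentiate along segments starting at $b$. This shows that, for $j\le n$, one has $b_j=0$ only if the $j$th coordinate vanishes on $K$, and that
$$
\sum_{b_j>0}|x_j|\,b_j^{-1/3}\le\sum_jb_j^{2/3}\le M\qquad(x\in K).
$$
Take independent coordinates with densities proportional to $\exp(-|s|/(Mb_j^{1/3}))$, using the zero variable when $b_j=0$. Their joint law is $P_nK$-steady and has second moment at most $2M^3$.

(ii) We follow the recursion in \cite{HT}. Put $M=\sum_j(2^j\varepsilon_j)^{2/3}$ and $\theta_j=(2^j\varepsilon_j)^{2/3}/M$. We claim that each subspace $E$ of dimension $n=2^j$ carries a random vector $Y_E$ with
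$$
\mathbb E\|Y_E\|^2\le C\sum_{i\le j}(2^i\varepsilon_i/\theta_i)^2,
$$
whose law changes by a factor at most $\exp(|t|\sum_{i\le j}\theta_i)$ under translation by an element of $tP_EK$. Here $P_E$ is the orthogonal projection onto $E$. The claim suffices, since $\sum_i\theta_i=1$ and $\sum_i(2^i\varepsilon_i/\theta_i)^2=M^3$.

Let $L=P_EK+\varepsilon_jB_E$, let $U$ be uniform on $L$, and let $Z$ have density proportional to $\exp(-\theta_j\|z\|_L)$ on $E$. Translation by an element of $tP_EK$ changes the law of $Z$ by a factor at most $\exp(\theta_j|t|)$. Radial integration gives
$$
{\rm Cov}\,Z=(n+1)(n+2)\theta_j^{-2}\,{\rm Cov}\,U.
$$
For $j=0$, the interval $L$ has length at most $6\varepsilon_0$, and we take $Y_E=Z$.

For $j\ge1$, let $E'$ be spanned by eigenvectors for the $m=n/2$ largest eigenvalues of ${\rm Cov}\,U$. The set $P_{E'}L$ is covered by $4^m$ balls of radius $2\varepsilon_j$, so ${\rm vol}(P_{E'}L)^{2/m}\le C\varepsilon_j^2/n$. By Theorem B applied to $P_{E'}U$, the $m$th largest eigenvalue of ${\rm Cov}\,U$ is at most $C\varepsilon_j^2/n$. Therefore
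$$
\mathbb E\|Z-P_{E'}Z\|^2\le C(n\varepsilon_j/\theta_j)^2
$$
with an absolute constant. Take $Y_E=Y_{E'}+Z-P_{E'}Z$, with $Y_{E'}$ independent of $Z$. The two summands lie in orthogonal subspaces, so their second moments add and their translation factors multiply.
\end{proof}

The next proposition is our main tool. For weights $\omega_j\ge1$, write $|x|_\omega^2=\sum_jx_j^2/\omega_j$.

\begin{pro}
Let $\mu$ be $L$-steady, let $E\subset H$ be Borel, and let $\lambda>0$. Suppose that $F:E\to H$ satisfies
$$
|F(x)-F(x')|_\omega\le|x-x'|_\omega,\qquad F(x)-x\in\lambda L\qquad(x,x'\in E).
$$
Then $\mu(F(E))\le \ee^\lambda\mu(E)$.
\end{pro}

\begin{proof}
The coordinates of $F$ are continuous, so $F$ is Borel and $F(E)$ is analytic. By the Jankov--von Neumann selection theorem, there is a finite Borel measure $\nu_0$ on $E$ with $F_*\nu_0=\mu|_{F(E)}$. Let $E_0\subset E$ be compact and $\nu=\nu_0|_{E_0}$, so that $F_*\nu\le\mu$. By inner regularity, it suffices to prove $\nu(E_0)\le \ee^\lambda\mu(E_0)$.

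Fix $t>0$ and $n$. Let $\gamma$ be the probability density on $H_n$ proportional to $\exp(-|z|_\omega^2/2t)$. For a finite measure $\rho$ on $H$, put $\hat\rho(z)=\int\gamma(z-P_nx)\,d\rho(x)$. Then $\hat\mu>0$, and $\hat\mu(z+P_n\xi)\le \ee^\lambda\hat\mu(z)$ for $\xi\in\lambda L$. Consider the kernel
\begin{align*}
\Gamma(x,x')&=\int_{H_n}\frac{\gamma(z-P_nx)\gamma(z-P_nx')}{\hat\mu(z)}\,dz\\
&=\exp\Big(-\frac{|P_n(x-x')|_\omega^2}{4t}\Big)\int_{H_n}\frac{\gamma(z)^2}{\hat\mu\big(z+P_n\frac{x+x'}2\big)}\,dz.
\end{align*}
Put $\eta_n=\sup_{x,x'\in E_0}|Q_n(x-x')|_\omega^2$, which tends to $0$. On $E_0$, the map $F$ increases $|P_n(x-x')|_\omega^2$ by at most $\eta_n$, and it moves the midpoint of $x,x'$ by an element of $\lambda L$. Thus $\Gamma(x,x')\le \ee^{\lambda+\eta_n/4t}\,\Gamma(F(x),F(x'))$. Integration against $\nu\otimes\nu$ gives
$$
\int\frac{\hat\nu^2}{\hat\mu}\le \ee^{\lambda+\eta_n/4t}\int\frac{(\widehat{F_*\nu})^2}{\hat\mu}\le \ee^{\lambda+\eta_n/4t}\,\nu(E_0).
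$$

Let $\chi$ be a bounded continuous function of the first $m$ coordinates. For $n\ge m$, the Cauchy--Schwarz inequality yields
$$
\Big(\int\chi\hat\nu\Big)^2\le \ee^{\lambda+\eta_n/4t}\,\nu(E_0)\int\chi^2\hat\mu.
$$
The two integrals here do not depend on $n$. Letting $n\to\infty$ and then $t\downarrow0$, we obtain $(\int\chi\,d\nu)^2\le \ee^\lambda\nu(E_0)\int\chi^2\,d\mu$. Now let $\chi$ decrease to the indicator of $P_m^{-1}(P_mE_0)$. Since $E_0$ is compact, these sets decrease to $E_0$ as $m\to\infty$. Hence $\nu(E_0)^2\le \ee^\lambda\nu(E_0)\mu(E_0)$.
\end{proof}

\begin{pro}
Let $K$ be thin. Then $K$ is compact, and there are weights $1\le\omega_j\to\infty$ and a Borel probability measure $\mu$ such that:

{\rm(i)} the diagonal operator $W={\rm diag}(\omega_j)$ maps $K$ continuously into $H$;

{\rm(ii)} $\mu$ is both $K$-steady and $WK$-steady;

{\rm(iii)} $\mu$ vanishes on every universally measurable set that, for some $n$, is Lebesgue null on all translates of $H_n$.
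\end{pro}

\begin{proof}
Let $\mu_0$ be as in Definition 3.1 and put $m_j^2=\int x_j^2\,d\mu_0$. The slab $\{|x_j|\le2m_j\}$ has measure at least $3/4$. Its translate by $\xi\in K$ has measure at least $3/(4\ee)>1/4$, so the two slabs meet. Hence $|\xi_j|\le4m_j$, and $K$ is compact.

Choose $1\le\omega_j\to\infty$ with $\sum_j\omega_j^2m_j^2<\infty$. Then (i) holds, and $W_*\mu_0$ is a $WK$-steady measure on $H$. Let $\mu$ be the convolution of $\mu_0$, $W_*\mu_0$ and a nondegenerate Gaussian measure with independent coordinates. Then (ii) is immediate, and (iii) follows from Fubini's theorem.
\end{proof}

For thin $K$, we fix these $W$ and $\mu$. Every translate of $\mu$ also satisfies (ii) and (iii).

\begin{them}
Let $K$ be thin and $\varphi\in\mathcal C(K)$. There is a Borel set $N$, null for every translate of $\mu$, such that $\varphi$ has a second-order expansion with compact Hessian at every point outside $N$.
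\end{them}

\begin{proof}
We may assume ${\rm dom}\,\varphi^*\subset K$. For $\lambda>0$, let $E_\lambda$ be the set of $x$ for which some $\xi\in{\rm dom}\,\varphi^*$ satisfies
\begin{equation}\label{contact}
\varphi^*(\eta)\ge\varphi^*(\xi)+\ip x{\eta-\xi}+\tfrac\lambda2\ip{W(\eta-\xi)}{\eta-\xi}\qquad(\eta\in K).
\end{equation}
This set is closed, by compactness of $K$ and lower semicontinuity of $\varphi^*$. Adding \eqref{contact} for two pairs $(x,\xi)$ and $(x',\xi')$ gives
$$
\ip{x-x'}{\xi-\xi'}\ge\lambda\ip{W(\xi-\xi')}{\xi-\xi'}.
$$
So $\xi$ is determined by $x$, and the map $F(x)=x-\lambda W\xi$ satisfies
\begin{align*}
|F(x)-F(x')|_\omega^2&=|x-x'|_\omega^2-2\lambda\ip{x-x'}{\xi-\xi'}+\lambda^2\ip{W(\xi-\xi')}{\xi-\xi'}\\
&\le|x-x'|_\omega^2.
\end{align*}
Given $y\in H$, let $\xi$ minimize $\varphi^*(\eta)-\ip y\eta-\frac\lambda2\ip{W\eta}\eta$ over $K$. Then \eqref{contact} holds with $x=y+\lambda W\xi$. Thus $F(E_\lambda)=H$, and Proposition 3.2 with $L=WK$ gives
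$$
\mu(E_\lambda)\ge \ee^{-\lambda}.
$$
The same bound holds for every translate of $\mu$.

Let $N_n$ be the Borel set of $x$ at which the restriction of $\varphi$ to $x+H_n$ has no second-order expansion. By Theorem A(i) and Proposition 3.3(iii), the set
$$
N=\bigcup_nN_n\cup\Big(H\setminus\bigcup_iE_{1/i}\Big)
$$
is null for every translate of $\mu$.

Let $x\in E_\lambda\setminus N$. Taking conjugates in \eqref{contact} shows that
$$
0\le\Delta_t\varphi(x,\xi)(h)\le|h|_\omega^2/\lambda\qquad(t>0,\ h\in H).
$$
These convex functions are therefore Lipschitz for $|\cdot|_\omega$ on $B_H$, uniformly in $t$. On each $B_H\cap H_n$ they converge uniformly to a quadratic form, and $\sup_{h\in B_H}|Q_nh|_\omega\to0$. Hence they converge uniformly on $B_H$ to a quadratic form $\ip{Sh}h$ (compare \cite[Lemma 2.3]{Wa}). Finally, $0\le S\le W^{-1}/\lambda$, so $S$ is compact.
\end{proof}

\section{Second-order optimality conditions}

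Theorem 3.1 does not by itself control critical points, since they might all lie in $N$. We first prove a Sard--Smale theorem that excludes this.

For $\varphi\in\mathcal C(K)$, let $\Phi(z)=\min_x\{\varphi(x)+\frac12\|x-z\|^2\}$ be its Moreau envelope. Recall that $\nabla\Phi(x+\xi)=\xi$ if and only if $\xi\in\partial\varphi(x)$. Thus $\Phi\in\mathcal C(K)$, and $R=I-2\nabla\Phi$ satisfies
$$
R(x+\xi)=x-\xi\qquad(\xi\in\partial\varphi(x)).
$$
By monotonicity of $\partial\varphi$, the map $R$ is nonexpansive.

\begin{pro}
Let $K$ be thin. For almost every $v$, the set $R^{-1}(v)$ is finite, and at each of its points $\Phi$ has a second-order expansion with a compact Hessian $S$ such that $I-2S$ is invertible.
\end{pro}

\begin{proof}
Let $N$ be given by Theorem 3.1 for $\Phi$. Since $R(z)-z\in2cK$ for some $c$, Proposition 3.2 with unit weights shows that $R(N)$ is null for every translate of $\mu$.

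For $z\notin N$, let $S_z$ be the Hessian of $\Phi$. By Proposition 2.1, $R$ has Fr\'echet derivative $I-2S_z$ at $z$. Let $D$ be the Borel set of $z\notin N$ where this operator is not invertible. Compactness of $S_z$ gives $\|Q_nS_z\|\to0$. So $D$ is a countable union of Borel sets $D'$ of small diameter, each with an integer $n$ such that
$$
\|2Q_nS_z\|\le\tfrac14,\qquad\big\|Q_n\big(R(z')-R(z)-(z'-z)\big)\big\|\le\tfrac12\|z'-z\|
$$
for all $z,z'\in D'$.

Fix such a set and $w\in Q_nH$, and put $D_w=\{z\in D':Q_nR(z)=w\}$. On $D_w$ we have $\|z'-z\|\le2\|P_n(z'-z)\|$. Thus $g(P_nz)=P_nR(z)$ defines a Lipschitz map on $P_nD_w$, which we extend to a Lipschitz map of $H_n$ into itself.

Let $z\in D_w$. By the Fredholm alternative, there is a unit vector $\zeta$ with $\zeta=2S_z\zeta$. Then $\|Q_n\zeta\|\le1/4$, so $P_n\zeta\ne0$. For $z'\in D_w$,
$$
\ip{P_n\zeta}{g(P_nz')-g(P_nz)}=\ip\zeta{R(z')-R(z)}=o(\|P_n(z'-z)\|).
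$$
Hence the Jacobian of $g$ vanishes at every point of $P_nD_w$ that is both a density point and a point of differentiability. By the area formula in $H_n$, the set $g(P_nD_w)$ is Lebesgue null. The analytic set $R(D')$ is therefore null on every translate of $H_n$. By Proposition 3.3(iii), it is Haar null.

If $v\notin R(N)\cup R(D)$, all points of $R^{-1}(v)$ have the asserted property, and in particular they are isolated. Since $R^{-1}(v)$ is a closed subset of the compact set $v+2cK$, it is finite.
\end{proof}

\begin{them}
Let $K$ be thin and $f\in\mathcal P(K)$. For almost every $v$, the function $f_v$ has finitely many critical points. At each critical point $x$, the function $f$ is twice epi-differentiable and has a second-order expansion. Its Hessian $A$ is invertible, $I-A$ is compact, and for all $h\in H$,
\begin{equation}\label{formulas}
f''_-(x,v,h)=\ip{Ah}h,\qquad D^2_Mf(x,v)(h)=\partial^2_Mf(x,v)(h)=\{Ah\}.
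\end{equation}
Moreover, each of the three second-order conditions for $f_v$ at $x$ is equivalent to local minimality of $x$, and to $x$ being a strict local minimizer of order two.
\end{them}

\begin{proof}
Write $f=\frac12\|\cdot\|^2-\varphi$ and take $v$ as in Proposition 4.1. Let $v\in\partial_pf(x)$ and put $\xi=x-v$. Then $\varphi(x+h)\le\varphi(x)+\ip\xi h+O(\|h\|^2)$. So $\partial\varphi(x)=\{\xi\}$, and Proposition 2.1 gives
\begin{equation}\label{calm}
\xi'-\xi=O(\|h\|)\qquad(\xi'\in\partial\varphi(x+h)).
\end{equation}
The point $z=x+\xi=2x-v$ lies in $R^{-1}(v)$, which proves finiteness. Let $S$ be the Hessian of $\Phi$ at $z$.

The operator $I-S$ is injective. Indeed, suppose $S\zeta=\zeta$. Then $\xi_t=\nabla\Phi(z+t\zeta)=\xi+t\zeta+o(t)$ is a subgradient of $\varphi$ at $z+t\zeta-\xi_t=x+o(t)$, and \eqref{calm} forces $\zeta=0$. Since $S$ is compact, $I-S$ is invertible.

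For $\xi'\in\partial\varphi(x+h)$ we have $\xi'=\nabla\Phi(x+h+\xi')$. By \eqref{calm},
$$
\xi'-\xi=S(h+\xi'-\xi)+o(\|h\|),
$$
that is, $\xi'-\xi=(I-S)^{-1}Sh+o(\|h\|)$. By Proposition 2.1, $f$ has a second-order expansion with Hessian
$$
A=I-(I-S)^{-1}S=(I-S)^{-1}(I-2S).
$$
This operator is invertible, and $I-A$ is compact. The form $\ip{Ah}h$ is thus weakly sequentially lower semicontinuous. Since $\Delta_tf(x,v)$ converges to it uniformly on bounded sets, the convergence also holds in the sense of Mosco.

Every $v'\in\partial_pf(x+h)$ lies in $x+h-\partial\varphi(x+h)$, so $v'=v+Ah+o(\|h\|)$. As the domain of $\partial_pf$ is dense, it follows that $T_M={\rm gph}\,A$. This proves \eqref{formulas}.

Each of the three conditions now says that $A\ge\beta I$ for some $\beta>0$. By the expansion, this is equivalent to strict local minimality of order two. Finally, local minimality gives $A\ge0$, and invertibility then gives $A\ge\beta I$.
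\end{proof}

\noindent{\bf Remark 4.1.} At these critical points, $T_M^\circ=\{(Ah,-h):h\in H\}$ is a closed subspace whose second projection is $H$. So all the hypotheses of \cite[Theorem 4.3]{WY} hold automatically. In addition, the conditions imply quadratic growth without the uniformity assumption of \cite[Theorem 5.1]{WY}.

\section{Applications to strict local minimizers of order two}

We now pass to functions with no convexity, continuity or prox-regularity.

\begin{them}
Let $K$ be thin and $f\in\mathcal L(K)$. For almost every $v$, the function $f_v$ is twice epi-differentiable for $0$ at each of its critical points $x$, and the following statements are equivalent:

{\rm(i)} $x$ is a local minimizer of $f_v$;

{\rm(ii)} $f''_-(x,v,h)\ge0$ for all $h\in H$;

{\rm(iii)} $f_v$ satisfies the second-order condition of the first kind at $x$;

{\rm(iv)} $x$ is a strict local minimizer of order two for $f_v$.
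\end{them}

\begin{proof}
Consider closed balls $B$ with rational radii and centers in a countable dense set, and positive integers $m,r$. Whenever $C=B\cap\{f\le m\}$ is nonempty, let $G=f+\frac r2\|\cdot\|^2$ on $C$ and $G=+\infty$ elsewhere. The set $C$ is compact and lies in a multiple of $K$, so $G^*\in\mathcal C(K)$. Take $v$ outside the exceptional sets of Theorem 4.1 for the countably many functions $\frac12\|\cdot\|^2-rG^*$.

Let $v\in\partial_pf(x)$. Choose $m>f(x)$, and choose $B$ and $r$ so that $x$ is interior to $B$ and
$$
f_v(x')\ge f_v(x)-\tfrac{r-1}2\|x'-x\|^2\qquad(x'\in B).
$$
Put $y=v+rx$ and $g_t=\frac12\Delta_tG(x,y)$. Then $g_t\ge\frac12\|\cdot\|^2$, and \eqref{conj} gives
$$
\tfrac12\Delta_tG^*(y,x)=g_t^*\le\tfrac12\|\cdot\|^2.
$$
Hence $v=y-rx$ is a proximal subgradient of $\frac12\|\cdot\|^2-rG^*$ at $y$. By Theorem 4.1, $g_t^*(u)\to\frac12\ip{Su}u$ uniformly on bounded sets, where $S\ge0$ is compact and $I-rS$ is invertible.

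Let $s_i$ be the positive eigenvalues of $S$, with orthonormal eigenvectors $u_i$. The conjugate $q$ of $\frac12\ip{S\cdot}\cdot$ equals $\frac12\sum_i\ip h{u_i}^2/s_i$ on the closed span of the $u_i$, and $+\infty$ elsewhere. We establish three facts for an arbitrary sequence $t_n\downarrow0$.

(a) \emph{If $h_n\rightharpoonup h$, then $\liminf g_{t_n}(h_n)\ge q(h)$.} This follows from $g_{t_n}(h_n)\ge\ip u{h_n}-g_{t_n}^*(u)$ for each $u$.

(b) \emph{If $g_{t_n}(h_n)\le M$, then $(h_n)$ is relatively compact.} The sequence is bounded. Use the same inequality for $u\in Q_iH$ with $\|u\|\le s$ to obtain
$$
\limsup_n\|Q_ih_n\|\le M/s+\tfrac s2\|Q_iSQ_i\|.
$$
Now let $i\to\infty$ and then $s\to\infty$.

(c) \emph{Every $h$ has a recovery sequence.} Given $u$, let $h_t$ maximize $\ip u\cdot-g_t$, which is possible by compactness of $C$. Then $x+th_t\in\partial G^*(y+tu)$. By Proposition 2.1, $h_t\to Su$, and so
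$$
g_t(h_t)=\ip u{h_t}-g_t^*(u)\to q(Su).
$$
Partial sums of eigenvector expansions and a diagonal argument extend this to all $h\in{\rm dom}\,q$. For other $h$, a constant sequence works by (a).

We have $\Delta_tf(x,v)(h)=2g_t(h)-r\|h\|^2$ whenever $x+th\in C$. If $(h_n)$ is bounded and $x+t_nh_n\notin C$, then eventually $f(x+t_nh_n)>m>f(x)$, so $\Delta_{t_n}f(x,v)(h_n)\to+\infty$. Therefore (a)--(c) show that $f$ is twice epi-differentiable at $x$ for $v$, with
$$
f''_-(x,v,h)=2q(h)-r\|h\|^2.
$$

Suppose (ii) holds. Then $1/s_i\ge r$ for all $i$. Equality is excluded by invertibility of $I-rS$, and the $s_i$ can accumulate only at $0$. So $\inf_i(1/s_i-r)>0$, which gives (iii).

If (iv) fails, there are $t_n\downarrow0$ and unit vectors $h_n$ with $\limsup\Delta_{t_n}f(x,v)(h_n)\le0$. By (b), a subsequence converges to a unit vector $h$. Then $f''_-(x,v,h)\le0$, so (iii) fails. The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate.
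\end{proof}

\section{Counterexamples and the sharp threshold}

Until the end of Example 6.2, let $K$ be solid with $K\not\subset\ell_{2/3}$. Choose $b\in K$ with $0\le b_j\le1/8$ such that $\kappa_j=b_j^{2/3}$ satisfies $\sum_j\kappa_j=\infty$. Both examples use pairs of convex functions whose values are typically very close, although their gradients differ in many coordinates.

In the support of $b$, choose distinct indices $j_0,j_1,\dots$ with $\sum_m\kappa_{j_m}<\infty$, and put $\epsilon_m=b_{j_m}$. Partition the positive integers into infinite sets $M_1,M_2,\dots$, and write $m(k)=m$ for $k\in M_m$. In the rest of the support, choose disjoint finite sets $I_k$ so that $n_k=\sum_{j\in I_k}\kappa_j$ satisfies
\begin{equation}\label{nk}
n_k^{1/12}\ge100\cdot4^k/\epsilon_{m(k)}.
\end{equation}
Write $x=(u,w)\in\mathbb R\times H'$, where $u=x_{j_0}$ and $H'=e_{j_0}^\perp$. Choose $\alpha\in H'$ with positive coordinates such that the nonzero numbers $\kappa_j\alpha_j$ are linearly independent over $\mathbb Q$. Put
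$$
\sigma(u)=\sqrt{1+u^2},\qquad y(x)=w+\sigma(u)\alpha.
$$

Let $0<\delta_k\le\min_{j\in I_k}b_j$ be parameters to be chosen, and put $t_k=n_k^{3/8}\delta_k$. For $j\in I_k$ and $y\in H'$, define
$$
Z_j=\frac{\delta_k}{\kappa_j}\mathbb Z\cap[-2\sqrt{\kappa_j},2\sqrt{\kappa_j}],\qquad d_j(y)=\frac{{\rm dist}(y_j,Z_j)}{\delta_k}.
$$
The points of $Z_j$ are at least $4\delta_k$ apart, and $\#Z_j\le5b_j/\delta_k$. Hence the convex functions
\begin{align*}
\Psi_k^0(y)&=\delta_k\sum_{j\in I_k}\sum_{z\in Z_j}\big(|y_j-z|-|z|\big),\\
\Psi_k^1(y)&=\delta_k\sum_{j\in I_k}\sum_{z\in Z_j}\big(\max\{|y_j-z|,\delta_k\}-|z|\big)-n_k\delta_k^2
\end{align*}
are $5b_j$-Lipschitz in $y_j$. Their difference is
$$
\Theta_k(y)=\Psi_k^1(y)-\Psi_k^0(y)=\delta_k^2\Big(\sum_{j\in I_k}(1-d_j(y))^+-n_k\Big),
$$
so $|\Theta_k|\le\delta_k^2\,\#I_k$. We call $y$ \emph{$k$-regular} if:
\begin{itemize}
\item[(R1)] $|\Theta_k(y)|\le n_k^{2/3}\delta_k^2$;
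\item[(R2)] at least $n_k/2$ indices $j\in I_k$ satisfy $1/4<d_j(y)<3/4$;
\item[(R3)] $d_j(y)<n_k^{-1/2}$ for some $j\in I_k$;
\item[(R4)] ${\rm dist}(y_{j_{m(k)}},t_k\mathbb Z)>2^{-k}t_k$.
\end{itemize}

\begin{pro}
The $\delta_k$ can be chosen so that
\begin{equation}\label{scales}
t_1\le\tfrac12,\qquad t_{k+1}\le2^{-k-2}t_k,\qquad\sum_{l>k}\sup|\Theta_l|\le\delta_k^2,
\end{equation}
and so that the following holds for all $x$ outside a Gauss null set: $y(x)$ is $k$-regular for all large $k$, and $y_j(x)\notin Z_j$ for all $j\in\bigcup_kI_k$.
\end{pro}

\begin{proof}
A line not orthogonal to $e_{j_0}$ can be parametrized by $u$, and along it $y_j(u)=a_j+h_ju+\alpha_j\sigma(u)$ with $a,h\in H'$. Fix $k$, let $u$ be uniform on $[-k,k]$, and consider
$$
\theta(u)=\big(\kappa_jy_j(u)/\delta_k\big)_{j\in I_k}\pmod1.
$$
For a nonzero integer vector $\ell$, the phase $\sum_j\ell_j\kappa_jy_j(u)/\delta_k$ has second derivative $\delta_k^{-1}\sigma''(u)\sum_j\ell_j\kappa_j\alpha_j$. By van der Corput's lemma, the corresponding Fourier coefficient of the law of $\theta$ is $O(\delta_k^{1/2})$, uniformly over all these lines. So this law converges weakly to Haar measure on the torus as $\delta_k\to0$, uniformly over the lines. The same is true of $y_{j_{m(k)}}(u)/t_k$ modulo $1$.

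Put $\tilde d_j={\rm dist}(\theta_j,\mathbb Z)/\kappa_j$. Then $\tilde d_j\le d_j$, with equality if $|y_j|\le\sqrt{\kappa_j}$. Under Haar measure, the $\tilde d_j$ are independent and uniform on $[0,1/(2\kappa_j)]$. For $J\subset I_k$ with $\sum_{j\in J}\kappa_j\le1$, let $\Omega_J$ be the open subset of the torus on which:
\begin{itemize}
\item the sums of $(1-\tilde d_j)^+$ over $I_k$ and over $I_k\setminus J$ both differ from $n_k$ by less than $n_k^{2/3}$;
\item at least $n_k/2$ indices in $I_k\setminus J$ satisfy $1/4<\tilde d_j<3/4$;
\item some index in $I_k\setminus J$ satisfies $\tilde d_j<n_k^{-1/2}$.
\end{itemize}
These three conditions concern sums of independent $[0,1]$-valued variables with means $\kappa_j$, $\kappa_j$ and $2\kappa_jn_k^{-1/2}$, respectively. By Chebyshev's inequality, the complement of $\Omega_J$ has Haar measure at most $Cn_k^{-1/3}$, with $C$ absolute.

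There are finitely many sets $J$. So for all sufficiently small $\delta_k$, every line and every $J$, the probability that $\theta(u)\notin\Omega_J$ or that (R4) fails is at most $C'2^{-k}$, with $C'$ absolute. Choose the $\delta_k$ successively to meet this requirement and \eqref{scales}.

Now fix a line and $r>0$. The numbers $Y_j=\sup_{|u|\le r}|y_j(u)|$ are square summable. Thus $J_k=\{j\in I_k:Y_j>\sqrt{\kappa_j}\}$ satisfies $\sum_{j\in J_k}\kappa_j\le1$ for large $k$. For $|u|\le r$, the condition $\theta(u)\in\Omega_{J_k}$ implies (R1)--(R3). Since $\sum_kk2^{-k}<\infty$, the Borel--Cantelli lemma shows that $y(u)$ is eventually $k$-regular for Lebesgue almost every $u$.

Finally, each $y_j(u)$ is strictly convex, so it lies in $Z_j$ for only finitely many $u$. The exceptional set of $x$ is Borel and null on all these lines. Hence it is Gauss null.
\end{proof}

Suppose that $\tilde\psi$ is convex on $H'$ and $|\tilde\psi(y)-\tilde\psi(y')|\le5\sum_jb_j|y_j-y_j'|$. With $L=5\sum_{j\ne j_0}b_j\alpha_j$, define
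\begin{equation}\label{lift}
\psi(u,w)=\tilde\psi(w+\sigma(u)\alpha)+L\sigma(u).
\end{equation}
The function $(s,w)\mapsto\tilde\psi(w+s\alpha)+Ls$ is convex and nondecreasing in $s$, so $\psi$ is convex. Its subgradients are bounded by $2L$ in the coordinate $u$ and by $5b_j$ in the others. Hence $\psi\in\mathcal C(K)$.

Call $x$ \emph{typical} if it has the properties in Proposition 6.1 and $\psi$ is G\^ateaux differentiable at $x$. By Theorem A(ii), the other points form a Gauss null set. At a typical point, put $y=y(x)$ and $L_x=L+\ip{\nabla\tilde\psi(y)}\alpha\ge0$. Then
\begin{equation}\label{transfer}
\Delta_t\psi(x)(h_0,h)=\Delta_t\tilde\psi(y)\Big(h+\frac{\sigma(u+th_0)-\sigma(u)}t\,\alpha\Big)+L_x\,\Delta_t\sigma(u)(h_0).
\end{equation}

The first example belongs to the familiar family of coordinatewise constructions (cf.\ \cite{BN,MZ}).

\medskip
\noindent{\bf Example 6.1.} {\it There is a convex $f\in\mathcal P(K)$ with Lipschitz gradient such that, for all $v$ outside a Gauss null set, $f_v$ has a unique minimizer, is twice epi-differentiable there and satisfies all three second-order conditions, but the minimizer is not of order two. There is also a convex function in $\mathcal L(K)$ whose tilted minimizer is not of order two for these $v$.}

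\begin{proof}
Use $\tilde\psi=\sum_k\Psi_k^0$ in \eqref{lift}. Let $v=(u,w)$ be typical and $y=y(v)$. The quotient $\Delta_t\tilde\psi(y)$ is nonnegative, and it vanishes for small $t$ at each finitely supported vector. By \eqref{transfer}, $\Delta_t\psi(v)$ Mosco converges to $ah_0^2$, where $a=L_v\sigma''(u)\ge0$.

For large $k$, take $j$ as in (R3) and $t=2d_j(y)\delta_k$. The step of length $t$ from $y_j$ toward the nearest point of $Z_j$ crosses, at its midpoint, a jump of size $2\delta_k$ in the slope. So for one choice of sign,
$$
\Delta_t\psi(v)(\pm e_j)\ge1/d_j(y)>n_k^{1/2}.
$$
Thus the first-order remainder of $\psi$ at $v$ is not $O(\|h\|^2)$.

Let $f=(\frac12\|\cdot\|^2+\psi)^*$. This function is convex with $1$-Lipschitz gradient. It equals $\frac12\|\cdot\|^2$ minus the Moreau envelope of $\psi$, so $f\in\mathcal P(K)$. The unique minimizer of $f_v$ is $x=v+\nabla\psi(v)$.

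If $x$ were of order two, convexity would give $f_v(x+h)-f_v(x)\ge\frac\beta2\min\{\|h\|^2,\delta\|h\|\}$ for some $\beta,\delta>0$ and all $h$. By conjugation, the remainder of $f^*$ at $v$ would be $O(\|h\|^2)$, a contradiction. The same argument applies to $\psi^*\in\mathcal L(K)$ and its tilted minimizer $\nabla\psi(v)$.

By \eqref{conj} and Theorem A(iii), $\Delta_tf(x,v)$ Mosco converges to $\ip{Ah}h$, where $A=(I+a\,e_{j_0}\otimes e_{j_0})^{-1}$. The maps $h\mapsto(\nabla f(x+th)-v)/t$ are $1$-Lipschitz, so Theorem A(iii) also shows that they converge pointwise in norm to $A$. Hence $T_M={\rm gph}\,A$ and \eqref{formulas} holds. All three conditions are satisfied with $\beta=1/(1+a)$.
\end{proof}

\noindent{\bf Example 6.2.} {\it There is $\psi\in\mathcal C(K)$ that is twice epi-differentiable only on a Gauss null set, even in the sense of Painlev\'e--Kuratowski.}

\begin{proof}
Let $\pi_k(s)\in\{0,1\}$ be the parity of $\lfloor s/t_k\rfloor$. Define
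$$
\tilde\psi_m(y)=\sup_{|s|\le2}\Big\{\epsilon_m(2sy_{j_m}-s^2)+\sum_{k\in M_m}\Psi_k^{\pi_k(s)}(y)\Big\},\qquad\tilde\psi=\sum_{m\ge1}\tilde\psi_m.
$$
The summands are convex, depend on disjoint sets of coordinates and are $5b_j$-Lipschitz in $y_j$. Also $\sum_m|\tilde\psi_m(0)|\le\sum_k\sup|\Theta_k|<\infty$. So \eqref{lift} defines $\psi\in\mathcal C(K)$.

Let $x$ be typical and $y=y(x)$. Choose $m$ so that $y$ is $k$-regular for every $k\in M_m$ and $a=y_{j_m}$ lies in $[-1,1]$. Write $\epsilon=\epsilon_m$ and $\bar e=e_{j_m}$. From now on, $k$ and $l$ range over $M_m$. By (R1), \eqref{nk} and \eqref{scales},
\begin{equation}\label{small}
|\Theta_k(y)|+\sum_{l>k}\sup|\Theta_l|\le2n_k^{-1/12}t_k^2\le\frac{\epsilon\,4^{-k}t_k^2}{50}.
\end{equation}
For $y'\in H'$ with $a'=y'_{j_m}$, we have $\tilde\psi_m(y')=\epsilon a'^2+\Lambda(y')+\Gamma(y')$, where $\Lambda=\sum_k\Psi_k^{\pi_k(a)}$ and
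\begin{equation}\label{gamma}
\Gamma(y')=\sup_{|s|\le2}\Big\{-\epsilon(s-a')^2+\sum_k\big(\pi_k(s)-\pi_k(a)\big)\Theta_k(y')\Big\}.
\end{equation}

Let $l(s)$ be the least $l$ with $\pi_l(s)\ne\pi_l(a)$, or $\infty$ if there is none. If $l=l(s)$ is finite, (R4) gives $|s-a|>2^{-l}t_l$. Together with \eqref{small}, this shows that $\Gamma(y)=0$. So the convex minorant $y'\mapsto\epsilon(2aa'-a^2)+\Lambda(y')$ touches $\tilde\psi_m$ at $y$, and the two functions have the same G\^ateaux derivative there. Consequently,
\begin{equation}\label{split}
\Delta_t\tilde\psi_m(y)(h)=2\epsilon\ip h{\bar e}^2+\Delta_t\Lambda(y)(h)+2t^{-2}\Gamma(y+th).
\end{equation}
We compare two sequences of scales in the direction $\bar e$.

\emph{First sequence.} Let $T_k=4^{-k}t_k$, let $h^{(k)}\to\bar e$ be arbitrary, and put $y'=y+T_kh^{(k)}$. For large $k$ we have $|a'-a|<2^{-k}t_k$, so $l(a')>k$. Taking $s=a'$ in \eqref{gamma} gives $\Gamma(y')\ge-\delta_k^2$, and $\delta_k=o(T_k)$ by \eqref{nk}. The quotients of $\Lambda$ and of the other summands of $\tilde\psi$ are nonnegative. Hence
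\begin{equation}\label{lower}
\liminf_k\Delta_{T_k}\tilde\psi(y)(h^{(k)})\ge2\epsilon.
\end{equation}

\emph{Second sequence.} Let $a'$ be the midpoint of the interval of the grid $t_k\mathbb Z$ that follows the one containing $a$. Put $\tau_k=a'-a\in[t_k/2,3t_k/2]$. Select $\lceil n_k/2\rceil$ indices as in (R2). Move each of these coordinates of $y$ by $2n_k^{-1/4}\delta_k$, either all toward or all away from their nearest points of $Z_j$. Call this displacement $z_k$, and put $y'=y+\tau_k\bar e+z_k$.

The selected $d_j$ stay in $(0,1)$, so $\Lambda$ is affine on $[y,y']$. Moreover, $\|z_k\|\le2n_k^{-1/8}t_k=o(\tau_k)$, while $\Theta_k$ changes by at least $n_k^{3/4}\delta_k^2=t_k^2$. Choose the direction of the move so that
$$
(1-2\pi_k(a))\big(\Theta_k(y')-\Theta_k(y)\big)\le-t_k^2.
$$
We estimate the expression in braces in \eqref{gamma} according to $l=l(s)$, using \eqref{small} in each case.
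\begin{itemize}
\item If $l<k$, then $\Theta_l(y')=\Theta_l(y)$, and $|s-a'|\ge2^{-l-1}t_l$ by \eqref{scales}. The expression is at most $-\epsilon4^{-l}t_l^2(\frac14-\frac1{50})$.
\item If $l=k$, the expression is at most $-t_k^2+\epsilon t_k^2/50$.
\item If $l>k$, then $\pi_k(s)\ne\pi_k(a')$, so $|s-a'|\ge t_k/2$. The expression is at most $-\epsilon t_k^2(\frac14-\frac1{50})$.
\end{itemize}
Thus $\Gamma(y')\le-\epsilon t_k^2/5$. The other summands of $\tilde\psi$ do not depend on the coordinates that were moved. By \eqref{split},
\begin{equation}\label{upper}
\Delta_{\tau_k}\tilde\psi(y)(\bar e+z_k/\tau_k)\le2\epsilon-\tfrac8{45}\epsilon.
\end{equation}

By \eqref{transfer} and \eqref{upper}, an epi-limit of $\Delta_t\psi(x)$ would be smaller than $2\epsilon$ at $(0,\bar e)$. By \eqref{transfer} and \eqref{lower}, there would be no recovery sequence along $T_k$. So no epi-limit exists.
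\end{proof}

We can now state the main result of this paper.

\begin{them}
If $K$ is solid, the following statements are equivalent:

{\rm(i)} $K\subset\ell_{2/3}$;

{\rm(ii)} every $\varphi\in\mathcal C(K)$ has a second-order expansion at almost every point;

{\rm(iii)} every $\varphi\in\mathcal C(K)$ is twice epi-differentiable at almost every point;

{\rm(iv)} for every $f\in\mathcal P(K)$ and almost every $v$, each critical point at which $f_v$ satisfies the three second-order conditions is a strict local minimizer of order two;

{\rm(v)} for every $f\in\mathcal L(K)$ and almost every $v$, each local minimizer of $f_v$ is a strict local minimizer of order two;

{\rm(vi)} for every $f\in\mathcal P(K)$ and almost every $v$, the function $f_v$ is twice epi-differentiable for $0$ at each of its local minimizers.

If {\rm(i)} fails, each of {\rm(ii)--(vi)} has a counterexample for which the conclusion holds only on a Gauss null set. Statements {\rm(ii)--(vi)} also hold for every thin $K$, solid or not.
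\end{them}

\begin{proof}
Theorems 3.1, 4.1 and 5.1 give (ii)--(vi) for thin $K$. By Proposition 3.1(i), they follow from (i).

Suppose (i) fails. Example 6.1 refutes (iv) and (v), and the function $\psi$ of Example 6.2 refutes (ii) and (iii). For (vi), take $f=(\frac12\|\cdot\|^2+\psi)^*$ with this $\psi$, and let $v$ be typical. If $f_v$ were twice epi-differentiable at its minimizer, then $\|\cdot\|^2+\Delta_t\psi(v)$ would Mosco converge, by \eqref{conj} and Theorem A(iii). Then $\Delta_t\psi(v)$ would epi-converge in the sense of Painlev\'e--Kuratowski, contrary to Example 6.2.
\end{proof}

\begin{coro}
Let $T$ be a bounded operator on $H$ and $K=T(B_H)$. Each of statements {\rm(ii)--(vi)} holds if and only if $T$ is of trace class. In particular, for the unit ball of the Sobolev space $H^s(\mathbb T^d)$ in $L^2(\mathbb T^d)$, where $s\ge0$, they hold if and only if $s>d$.
\end{coro}

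\begin{proof}
If $T$ is compact with singular values $a_j$, then $K$ is solid in a suitable basis. H\"older's inequality and its equality case give
$$
\sup_{x\in K}\sum_j|x_j|^{2/3}=\Big(\sum_ja_j\Big)^{2/3}.
$$
By the proof of Proposition 3.1(i), this supremum is finite exactly when $K\subset\ell_{2/3}$. If $T$ is not compact, then $K$ contains a ball of a closed infinite-dimensional subspace, and the counterexamples for that ball apply. For the Sobolev embedding, $a_j\asymp j^{-s/d}$.
\end{proof}

Let $\mathcal N(K,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $K$.

\begin{coro}
Statements {\rm(ii)--(vi)} hold for all $K$ satisfying
$$
\log\mathcal N(K,\varepsilon)=O\big(\varepsilon^{-1}|\log\varepsilon|^{-p}\big)\qquad(\varepsilon\downarrow0)
$$
if and only if $p>3/2$.
\end{coro}

\begin{proof}
For $p>3/2$, apply Proposition 3.1(ii) with $\varepsilon_j=C2^{-j}(j+1)^{-p}$.

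For the converse, split the coordinates into blocks of sizes $2^i$, $i\ge1$. Let $K$ be defined by $|x_j|\le(2^ii)^{-3/2}$ on the $i$th block. This set is solid and is not contained in $\ell_{2/3}$. Its $i$th block lies in a ball of radius $r_i=2^{-i}i^{-3/2}$.

For $i\le n$ we have $r_i/r_n\le8^{n-i}$. So the $i$th block is covered by $(3\cdot16^{n-i})^{2^i}$ balls of radius $2^{i-n}r_n$. The remaining blocks together have radius $O(r_n)$. Hence
$$
\log\mathcal N(K,Cr_n)\le\sum_{i\le n}2^i\log(3\cdot16^{n-i})=O(2^n)=O(r_n^{-1}n^{-3/2}).
$$
Thus $K$ satisfies the entropy bound with $p=3/2$, and Theorem 6.1 shows that (ii)--(vi) fail.
\end{proof}

\section{Conclusions}

For solid sets, the condition $K\subset\ell_{2/3}$ decides whether Alexandrov's theorem, twice epi-differentiability and the pointwise characterization of quadratic growth hold almost everywhere. For ellipsoids, this condition is nuclearity. When it holds, the hypotheses of the Hilbert space theory in \cite{WY} are automatic for almost every linear perturbation. When it fails, even a convex problem with Lipschitz gradient can lack quadratic growth, or twice epi-differentiability, for almost every perturbation. For sets that are not solid, we have proved that thinness is sufficient and found the critical entropy rate. Whether thinness is necessary for every such set remains open.

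\end{document}
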